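# The maximum principle beyond linear growth: an exact threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Clarke's structural versions of the maximum principle allow unbounded controls, provided that derivatives in the state grow at most linearly with the velocity. We show that no faster growth can be allowed, even for smooth, strictly convex, scalar problems in the calculus of variations. We then determine how much more can be allowed when the running cost satisfies $L\ge\theta(|u|)$ for a given convex, superlinear, doubling function $\theta$. For differentiable data, with $|f|$ at most of order $|u|$ and $\|D_xf\|$ at most of order $\theta(|u|)$, a nondecreasing bound $|D_xL|\le\omega(|u|)$ guarantees the maximum principle if and only if an explicit integral diverges. For quadratic $\theta$, growth of order $|u|^3\log^2|u|$ is allowed and $|u|^3\log^{2+\varepsilon}|u|$ is not. Beyond the threshold, a Lavrentiev gap can occur, with any nonempty compact null set as singular set.

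## 1 Three results on growth

### 1.1 The linear condition

We consider the problem of minimizing

$$J(x,u)=\ell(x(0),x(T))+\int_0^T L(t,x(t),u(t))\,dt$$

subject to

$$\dot x=f(t,x,u),\quad u(t)\in U\ \text{ a.e.},\qquad (x(0),x(T))\in S.$$

The sets $U\subset\mathbb R^m$ and $S\subset\mathbb R^{2n}$ are closed, $\ell$ is $C^1$, and $f,L,D_xf,D_xL$ are continuous. A process $(x,u)$, with $x$ an arc (an absolutely continuous function) and $u$ measurable, is *admissible* if it satisfies the constraints and $L(t,x,u)$ is summable. A *solution* is a global minimizer. A *local solution* is a local minimizer with respect to the norm $\|x\|=|x(0)|+\|\dot x\|_{L^1}$.

An admissible process $(x_*,u_*)$ is an *extremal* if it satisfies the maximum principle. This means that there are an arc $p$ and $\lambda_0\in\{0,1\}$, not both zero, such that, with $H=\langle p(t),f\rangle-\lambda_0L$,

$$-\dot p=D_xH(t,x_*,u_*),\qquad H(t,x_*,u_*)=\max_{u\in U}H(t,x_*,u)\quad\text{a.e.},$$

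$$(p(0),-p(T))-\lambda_0\nabla\ell(x_*(0),x_*(T))\in N^L_S(x_*(0),x_*(T)).$$

Here $N_S^L$ is the limiting normal cone. The extremal is *abnormal* if one can take $\lambda_0=0$. The classical maximum principle states that a local solution with essentially bounded control is an extremal [15, Theorem 6.2.1]. For unbounded controls this can fail [2][6].

Clarke [5][4] replaces boundedness by a structural hypothesis, one that involves only the data. For problems without running cost, Theorem 1.3 of [5] assumes

$$\|D_xf\|\le c|f|+d(t),\tag{1.1}$$

with $d$ summable. Its counterpart for differential inclusions, Theorem 2.1 of [5], assumes the bounded slope condition

$$|\alpha|\le(c|v|+d(t))|\beta|\tag{1.2}$$

for proximal normals $(\alpha,\beta)$ to the graph at $(x,v)$. We ask how far the linear growth in these conditions can be relaxed.

Throughout, $\omega:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. Our examples belong to the *basic problem*, in which $f=u$, $U=\mathbb R^n$, $\ell=0$ and the endpoints are fixed. There we write $v$ for $u$ and $J(x)$ for the cost.

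A *Tonelli Lagrangian* is a function $L\in C^\infty([0,T]\times\mathbb R\times\mathbb R)$ that satisfies $L_{vv}>0$ and is bounded below by a superlinear function of $v$. By Tonelli's existence theorem, the corresponding basic problem has a solution. The *singular set* of an arc consists of the times having no neighborhood on which its derivative is essentially bounded.

Let $Z\subset[0,T]$ be a nonempty compact null set. A *singular example on $Z$* is a Tonelli Lagrangian, together with endpoint values, such that:

- every solution has singular set exactly $Z$;
- no solution is an extremal;
- every admissible Lipschitz arc has cost at least $\min J+1$.

**Theorem 1.1**

*Suppose that $\limsup_{s\to\infty}\omega(s)/s=\infty$. On every nonempty compact null set $Z\subset[0,T]$ there is a singular example satisfying $|L_x|\le\omega(|v|)$ everywhere. Consequently, Theorems 1.3 and 2.1 of [5] become false if (1.1) is replaced by $\|D_xf\|\le\omega(|f|)$, and (1.2) by $|\alpha|\le\omega(|v|)|\beta|$.*

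Every other $\omega$ lies below an affine function. Thus Clarke's two hypotheses are the best possible of their form.

### 1.2 A maximum principle for coercive costs

More is possible when a rate of coercivity is prescribed. Let $\theta:[0,\infty)\to[0,\infty)$ be convex, with $\theta(0)=0<\theta(1)$ and $\theta(s)/s\to\infty$. For $s\ge1$ put

$$\psi(s)=\frac{\theta(s)}s,\qquad\gamma(s)=\max_{1\le\sigma\le s}\frac{\omega(\sigma)}{\theta(\sigma)},\qquad \mathcal I(\theta,\omega)=\int_1^\infty\frac{d\psi(s)}{\sqrt{\psi(s)\gamma(s)}}.$$

When $\omega/\theta$ is nondecreasing on $[1,\infty)$, this reads

$$\mathcal I(\theta,\omega)=\int_1^\infty\sqrt{\frac{s}{\omega(s)}}\;d\Big(\frac{\theta(s)}s\Big).$$

**Hypotheses for Theorem 1.2.** For each bounded $X\subset\mathbb R^n$ there are $c\ge1$ and a summable $d\ge0$ such that, for almost every $t$ and all $x\in X$, $u\in U$:

1. $|f|\le c(1+|u|)$ and $\|D_xf\|\le c\,\theta(|u|)+d(t)$;
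2. $L\ge\theta(|u|)$;
3. $|D_xL|\le c\,(L+\omega(|u|))+d(t)$.

No convexity of the data is assumed, nor any differentiability in $t$ or $u$.

**Theorem 1.2**

*Assume these hypotheses, and let $\mathcal I(\theta,\omega)=\infty$.*

*(a) Let $(x_*,u_*)$ be an admissible process that is not an abnormal extremal, with $u_*$ not essentially bounded. Then there are admissible processes $(x_i,u_i)$, each with bounded control, such that $\|x_i-x_*\|\to0$ and $J(x_i,u_i)<J(x_*,u_*)$.*

*(b) Every local solution is an extremal. Unless it is an abnormal extremal, its control is essentially bounded.*

The basic problem has no abnormal extremals. In that case the theorem says that local solutions are Lipschitz and that there is no Lavrentiev gap.

### 1.3 The converse

We call $\theta$ *doubling* if $\theta(2s)/\theta(s)$ is bounded for $s\ge1$.

**Theorem 1.3**

*Suppose that $\theta$ is doubling and $\mathcal I(\theta,\omega)<\infty$. On every nonempty compact null set $Z\subset[0,T]$ there is a singular example satisfying $L\ge\theta(|v|)$ and $|L_x|\le\omega(|v|)$ everywhere.*

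For doubling $\theta$, therefore, hypotheses (1)–(3) guarantee the maximum principle **if and only if** $\mathcal I(\theta,\omega)=\infty$. For instance, let $r>1$, $a\ge0$ and

$$\theta(s)=s^r,\qquad \omega(s)=(1+s)^{2r-1}\log^a(e+s).$$

The integrand is comparable to $1/(s\log^{a/2}s)$ at infinity, so the guarantee holds exactly when $a\le2$.

Let us compare this with earlier work. Applied to the system $(f,L)$, condition (1.1) allows $\omega$ of order $\theta$. Applied to the epigraph of $L$ in the basic problem, (1.2) gives the generalized Tonelli–Morrey condition of [4]:

$$|L_x|\le\big(c(|v|+|L|)+d(t)\big)(1+|L_v|).$$

If $L$ is convex in $v$, then $|L_v|\ge\psi(|v|)-O(1)$, and this allows $\omega$ of order $\theta\psi$. That is the case $a=0$ above, and it is the largest $\omega$ we have been able to extract from the literature.

The alternative "bounded or abnormal" in Theorem 1.2(b) appears, under other growth conditions, in Sarychev and Torres [13] and Torres [14]. A separate line of work restricts the dependence of $L$ on $t$; see Bettiol and Mariconda [3].

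Singular minimizers for Tonelli Lagrangians are due to Ball and Mizel [2]. Davie [8] obtained arbitrary compact null singular sets with a Lavrentiev gap. Gratwick [11] obtained them without a gap and with prescribed coercivity. The new feature of Theorems 1.1 and 1.3 is the bound on $L_x$, which is optimal in each case.

Section 2 proves Theorem 1.2, and Section 3 constructs the examples.

## 2 Removing the large values of a control

We replace the large values of $u_*$ by a fixed value, and then repair the endpoint constraint at times where $u_*$ is moderate. Comparisons of this type are familiar in regularity theory (see for example [1]), as is the link between gaps and abnormality [12]. The new step is Lemma 3, which uses the comparisons at all levels together.

**Proof of Theorem 1.2.**

Part (b) follows from (a) and the classical maximum principle, so let $(x_*,u_*)$ be as in (a). By hypothesis (2), $\theta(|u_*|)$ is summable. For $M\ge1$ define

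$$h(M)=\int_{|u_*|>M}|u_*|\,dt,\qquad E(M)=\int_{|u_*|>M}\theta(|u_*|)\,dt,\qquad W(M)=\int_{1\le|u_*|\le M}\omega(|u_*|)\,dt.$$

Then $h(M)>0$, and $h(M)\to0$ as $M\to\infty$.

Only states uniformly close to $x_*$ enter the conclusion. We may therefore multiply $f$ by a smooth cutoff in $x$, equal to $1$ on a large ball. After enlarging $c$ and $d$, hypothesis (1) then holds for all $x$, and each bounded control and initial point determine a trajectory on $[0,T]$.

Fix $u_0\in U$. Let $N\ge\max(1,|u_0|)$ be an integer, let $M\ge N$, and put

$$A_M=\{|u_*|>M\},\qquad B_N=\{|u_*|\le N\}.$$

Let $\mathcal V(M,N)$ consist of the pairs $\xi=(a,u)$, where $a\in\mathbb R^n$ and $u$ is a measurable $U$-valued function with

$$u=u_0\text{ on }A_M,\qquad |u|\le N\text{ on }B_N,\qquad u=u_*\text{ elsewhere}.$$

This space is complete for Ekeland's metric [10]

$$\rho\big((a,u),(a',u')\big)=|a-a'|+\operatorname{meas}\{u\ne u'\}.$$

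Write $x_\xi$ for the trajectory with initial point $a$ and control $u$. Let $\bar\xi$ be the element with $a=x_*(0)$ and $u=u_*$ off $A_M$.

The map $f(t,\cdot,u_*(t))$ has the summable Lipschitz constant $c\,\theta(|u_*|)+d$. The difference $|f(t,x,u)-f(t,x,u_*)|$ is at most $4c|u_*|$ on $A_M$, and at most $4cN$ on $B_N$. Gronwall's lemma gives

$$\|x_\xi-x_*\|\le C_0\big(h(M)+N\rho(\xi,\bar\xi)\big),\tag{2.1}$$

with $C_0$ independent of $M$ and $N$.

**Lemma 1.** *There is an $N$ such that, for all sufficiently large $M$, some $\xi\in\mathcal V(M,N)$ satisfies*

$$\rho(\xi,\bar\xi)\le Nh(M),\qquad (x_\xi(0),x_\xi(T))\in S.$$

Suppose not. For each $N$, choose $M\ge N$ for which no such $\xi$ exists, and so large that

$$\big(N^2+N\theta(N)\big)h(M)\le1/N.\tag{2.2}$$

The function $\varphi(\xi)=\operatorname{dist}\big((x_\xi(0),x_\xi(T)),S\big)$ is continuous and nonnegative, and $\varphi(\bar\xi)\le C_0h(M)$. By Ekeland's principle [10], there is $\xi_N=(a_N,u_N)$, with $\rho(\xi_N,\bar\xi)\le Nh(M)$, that minimizes

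$$\varphi+(C_0/N)\,\rho(\cdot,\xi_N).$$

Let $x_N$ be its trajectory. By the choice of $M$, the point $y_N=(x_N(0),x_N(T))$ is not in $S$. Let $\sigma_N$ be a nearest point of $S$. Then

$$\nu_N=(\nu_N^0,\nu_N^1)=\frac{y_N-\sigma_N}{|y_N-\sigma_N|}$$

is a unit proximal normal to $S$ at $\sigma_N$. Moreover, $\xi_N$ remains a minimizer when the distance to $S$ is replaced by the distance to $\sigma_N$, which is smooth near $y_N$.

Let $p_N$ solve $-\dot p_N=D_xf(t,x_N,u_N)^*p_N$ with $p_N(T)=-\nu_N^1$. Since $u_N$ is bounded, the usual first variation formulas apply. Varying the initial point gives

$$|p_N(0)-\nu_N^0|\le C_0/N.$$

Next replace $u_N$ by a constant $w$ on $B_N\cap[t,t+\varepsilon]$, and let $\varepsilon\downarrow0$. Using Lebesgue points and a countable dense set of values $w$, we find that for almost every $t\in B_N$,

$$\langle p_N,f(t,x_N,w)-f(t,x_N,u_N)\rangle\le C_0/N\qquad\text{for all }w\in U,\ |w|\le N.\tag{2.3}$$

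Now let $N\to\infty$. By (2.1) and (2.2), $x_N\to x_*$ uniformly, and hence $\sigma_N\to(x_*(0),x_*(T))$. The set $D_N=\{u_N\ne u_*\}$ has measure at most $(N+1)h(M)$, and $|u_N|\le N$ on it. Thus

$$\int_{D_N}\|D_xf(t,x_N,u_N)\|\,dt\le c\,\theta(N)(N+1)h(M)+\int_{D_N}d\,dt\to0.$$

Together with dominated convergence off $D_N$, this shows that $D_xf(t,x_N,u_N)\to D_xf(t,x_*,u_*)$ in $L^1$.

Pass to a subsequence along which $\nu_N\to\nu$ and $\sum\operatorname{meas}D_N<\infty$. Then $p_N$ converges uniformly to a solution $p$ of the adjoint equation with $\lambda_0=0$, and $(p(0),-p(T))=\nu$ is a unit limiting normal to $S$. Almost every $t$ lies in $B_N\setminus D_N$ for all large $N$ in the subsequence, so (2.3) yields the maximum condition. Hence $(x_*,u_*)$ is an abnormal extremal. This contradiction proves Lemma 1.

Fix this $N$. For large $M$, let $(x^M,u^M)$ be the process supplied by Lemma 1. It is admissible, its control is bounded, and $\|x^M-x_*\|=O(h(M))$ by (2.1).

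**Lemma 2.** *There is a constant $C$ such that, for all sufficiently large $M$,*

$$J(x^M,u^M)-J(x_*,u_*)\le C\,h(M)W(M)-E(M).$$

The endpoint cost changes by $O(h(M))$. The set $A_M$ has measure at most $h(M)$. On it the new running cost is bounded independently of $M$, while the old one integrates to at least $E(M)$. The part of $B_N$ on which the control was changed has measure at most $Nh(M)$, and contributes $O(h(M))$.

At all other times, $u^M=u_*$ and $|u_*|\le M$. By hypothesis (3), the function

$$g(x)=L(t,x,u_*(t))+\omega(|u_*(t)|)+d(t)$$

satisfies $|Dg|\le cg$ on a ball containing all the states concerned. The running cost therefore increases by at most $(e^{c|x^M-x_*|}-1)\,g(x_*)$. The integral of this over the times in question is $O\big(h(M)(1+W(M))\big)$. Since $W$ is nondecreasing and eventually positive, Lemma 2 follows.

**Lemma 3.** *If $E(M)\le C\,h(M)W(M)$ for all $M\ge M_0\ge1$, then $\mathcal I(\theta,\omega)<\infty$.*

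Since $\psi$ is nondecreasing, $\psi(M)h(M)\le E(M)$. Hence

$$\psi(M)\le CW(M)\le C\gamma(M)\int_0^T\theta(|u_*|)\,dt,$$

and so $\gamma(M)\to\infty$. Define $M_{k+1}$ to be the least $M$ for which

$$\psi(M)\ge2\psi(M_k)\quad\text{and}\quad\gamma(M)\ge2\gamma(M_k).$$

Then $M_k\to\infty$. By continuity, one of these two inequalities is an equality at $M_{k+1}$. Writing $\psi_k=\psi(M_k)$ and $\gamma_k=\gamma(M_k)$, we obtain

$$\int_{M_k}^{M_{k+1}}\frac{d\psi}{\sqrt{\psi\gamma}}\le2\sqrt{\frac{\psi_{k+1}}{\gamma_k}}\le2\sqrt2\left(\sqrt{\frac{\psi_k}{\gamma_k}}+\sqrt{\frac{\psi_{k+1}}{\gamma_{k+1}}}\right).$$

It is therefore enough to prove that $\sum\sqrt{\psi_k/\gamma_k}<\infty$. Put

$$E_k=E(M_k),\qquad a_k=\psi_kh(M_k),\qquad b_k=W(M_k)/\gamma_k,\qquad Q_k=\sum_{l\ge k}(a_l+b_l).$$

We have $0<a_k\le E_k$, and the assumption reads

$$\psi_k/\gamma_k\le C\,a_kb_k/E_k.\tag{2.4}$$

Both $\psi_l$ and $\gamma_l$ at least double at each step. Thus, for $s\ge1$,

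$$\sum_{l:\,M_l<s}\psi_l\le2\psi(s),\qquad\sum_{l\ge k:\,M_l\ge s}\frac1{\gamma_l}\le\frac2{\max(\gamma_k,\gamma(s))}.$$

Take $s=|u_*(t)|$, and recall that $\omega(s)\le\gamma(s)\theta(s)$. Summing under the integral sign gives

$$\sum_{l\ge k}a_l\le2E_k,\qquad\sum_{l\ge k}b_l\le2b_k+2E_k.$$

Hence $Q_k\le2b_k+4E_k<\infty$. Since $a_k\le E_k$, it follows that

$$\frac{a_kb_k}{E_k}\,Q_k\le2b_k^2+4a_kb_k\le2(a_k+b_k)^2=2(Q_k-Q_{k+1})^2.$$

Combining this with (2.4), we find

$$\sqrt{\frac{\psi_k}{\gamma_k}}\le\sqrt{2C}\;\frac{Q_k-Q_{k+1}}{\sqrt{Q_k}}\le2\sqrt{2C}\,\big(\sqrt{Q_k}-\sqrt{Q_{k+1}}\big).$$

The right side telescopes, which proves Lemma 3.

Since $\mathcal I(\theta,\omega)=\infty$, Lemma 3 shows that the right side in Lemma 2 is negative for arbitrarily large $M$. The corresponding processes $(x^M,u^M)$ prove (a). ∎

## 3 Lagrangians with singular solutions

Theorems 1.1 and 1.3 come from one construction. As in Davie [8], we make every arc that is regular at a point of $Z$ more expensive than a given singular arc. As in [7][11], the Lagrangian is a fixed convex function plus a smoothed corner that recedes to infinite velocity near the singular set. The work lies in doing this with the least possible dependence on $x$.

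Fix a smooth convex function $\Psi$ with $\Psi(r)=0$ for $r\le-2$ and $\Psi(r)=r+1$ for $r\ge0$. One is obtained by mollifying $(r+1)^+$. Note that $0\le\Psi'\le1$ and $\Psi(r)\ge r^+$.

**Proposition 3.1**

*Let $\Theta\in C^\infty(\mathbb R)$ be even and superlinear, with $\Theta''>0$ and $\Theta(v)\ge|v|$. Suppose that there are numbers $s_j\ge1$, defined for all large $j$ and tending to infinity, such that*

$$\sum_j\Theta(2s_j)\left(\frac1{\omega(s_j)}+\frac1{j^2s_j}\right)<\infty.\tag{3.1}$$

*Then on every nonempty compact null set $Z\subset[0,T]$ there is a singular example with $L\ge\Theta(v)$ and $|L_x|\le\omega(|v|)$.*

**Proof.**

Put $G=[0,T]\setminus Z$. We first choose a smooth function $V_0\ge2$ on $G$ that tends to infinity as $\operatorname{dist}(t,Z)\to0$, with $\Theta(V_0)$ summable. To do so, take decreasing open neighborhoods $O_k$ of $Z$, lying within $1/k$ of $Z$, with $\operatorname{meas}O_k\le2^{-k}/\Theta(k+2)$. Then set $V_0=2+\sum_{k\ge1}\kappa_k$, where $\kappa_k$ is smooth, takes values in $[0,1]$, is supported in $O_k$, and equals $1$ near $Z$. Define

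$$K=\int_0^T\Theta(V_0)\,dt+T+2.$$

**Lemma 4.** *There are smooth functions $V\ge2$ and $P\ge4$ on $G$, both tending to infinity as $\operatorname{dist}(t,Z)\to0$, such that $|\dot P|$ is smooth and*

$$3|\dot P|\le\omega(V/2),\qquad8K|\dot P|\le VP^2,\qquad\int_0^T\Theta(V)\,dt+T\le K-1.\tag{3.2}$$

A *ramp of index $k$* consists of consecutive intervals $\Delta_k,\Delta_k',\Delta_{k+1},\Delta_{k+1}',\dots$ of lengths

$$|\Delta_j|=\frac6{\omega(s_j)}+\frac{8K}{j^2s_j},\qquad|\Delta_j'|=\frac{2^{-j}}{\Theta(2s_j)+\Theta(2s_{j+1})},$$

carrying the following functions:

- On $\Delta_j$, $V=2s_j$ and $P$ increases from $j$ to $j+1$, with $\dot P\le2/|\Delta_j|$.
- On $\Delta_j'$, $P=j+1$ and $V$ passes monotonically from $2s_j$ to $2s_{j+1}$.

Both functions are taken smooth, and constant near the ends of each interval. The first two inequalities in (3.2) hold on a ramp by the choice of $|\Delta_j|$. By (3.1), the integral of $\Theta(V)$ over a ramp tends to zero as $k\to\infty$. So does the length of the ramp, because $\Theta(V)\ge2$.

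Enumerate the components of $G$ as $G_1,G_2,\dots$. Choose $k_i\ge i+3$ so large that a ramp of index $k_i$ has length less than $|G_i|/4$ and has $\int\Theta(V)\le2^{-i-2}$. At each endpoint of $G_i$ that lies in $Z$, place such a ramp inside $G_i$, accumulating at that endpoint. At a left endpoint, time is reversed.

On the rest of $G_i$ put $P=k_i$. Put $V=V_0$ there too, except on a short interval next to each ramp, where we join $V_0$ to $2s_{k_i}$ by a smooth convex combination. Take each joining interval so short that $\int\Theta(V)\le2^{-i-2}$ on it.

Then $\int\Theta(V)\le\int\Theta(V_0)+1$, which is the last inequality in (3.2). The function $|\dot P|$ is smooth, because $P$ is monotone on each ramp and constant between the ramps of a component. Finally, $V$ and $P$ tend to infinity along each ramp, and throughout $G_i$ we have

$$P\ge k_i,\qquad V\ge\min\Big(V_0,\ \inf_{j\ge k_i}2s_j\Big).$$

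So both tend to infinity as $\operatorname{dist}(t,Z)\to0$. This proves Lemma 4.

We can now define the problem. Let $\bar x(t)=\int_0^tV$, and prescribe the endpoint values of $\bar x$. Choose a smooth $\chi:\mathbb R\to[0,2]$ with $\chi(0)=0$, $\chi=2$ outside $(-1,1)$, and $|\chi'|\le3$. For $t\in Z$ put $L=\Theta(v)$, and for $t\in G$ put

$$L(t,x,v)=\Theta(v)+\Psi\left(P\,(v-V)+\frac{K|\dot P|}{P}\,\chi\Big(\frac{P\,(x-\bar x)}K\Big)\right),$$

where $P$, $V$ and $\bar x$ are evaluated at $t$.

If $v\le V/2$, then by (3.2) the argument of $\Psi$ is at most

$$-PV/2+PV/4\le-2,$$

and so $L=\Theta(v)$. In particular, $L=\Theta(v)$ in a neighborhood of each point $(t,x,v)$ with $t\in Z$. Thus $L$ is smooth. Also $L\ge\Theta$ and $L_{vv}\ge\Theta''>0$, so $L$ is a Tonelli Lagrangian.

The derivative $L_x$ vanishes unless $t\in G$ and $v>V/2$. In that case

$$|L_x|\le3|\dot P|\le\omega(V/2)\le\omega(|v|).$$

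Since $\Psi(0)=1$, (3.2) also gives $J(\bar x)\le K-1$.

Put $\zeta=1/P$ on $G$ and $\zeta=0$ on $Z$. This function is continuous on $[0,T]$.

**Lemma 5.** *If $x$ is admissible and $J(x)<K$, then $z=x-\bar x$ satisfies $|z|\le2K\zeta$ on $[0,T]$.*

Almost everywhere, the definition of $L$ gives

$$L(t,x,\dot x)\ge P\,(\dot z)^+.\tag{3.3}$$

Where $K\le|Pz|\le2K$, the factor $\chi$ equals $2$, and so

$$L(t,x,\dot x)\ge P\dot z+2K|\dot P|/P\ge\frac d{dt}(Pz).\tag{3.4}$$

Suppose that $z(t_0)>2K\zeta(t_0)$. Since $z(0)=0$, there is a last time $t_1<t_0$ at which $z=K\zeta$. Then $z>K\zeta$ on $(t_1,t_0]$.

If $t_1\in G$, let $t_2$ be the first later time at which $z=2K\zeta$. On $(t_1,t_2]$ we have $K\zeta<z\le2K\zeta$, which forces $\zeta>0$. Hence $[t_1,t_2]\subset G$, and integrating (3.4) gives $J(x)\ge K$.

If $t_1\in Z$, then $z(t_1)=0$. Let $t_2$ maximize $\zeta$ on $[t_1,t_0]$. Since $Z$ is null, $\zeta(t_2)>0$ and $t_2>t_1$. We have $P\ge P(t_2)$ almost everywhere on $[t_1,t_2]$, so (3.3) gives $J(x)\ge P(t_2)z(t_2)>K$.

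Both cases contradict the assumption, so $z\le2K\zeta$. Inequalities (3.3) and (3.4) are preserved when we reverse time and change the sign of $z$. Since $z(T)=0$, the same argument gives $z\ge-2K\zeta$. This proves Lemma 5.

Now let $x$ be admissible with $J(x)<K$, and let $b\in Z$ be the right endpoint of a component of $G$. By Lemma 5, $z(b)=0$. Suppose that $\dot x$ is essentially bounded near $b$. Then for $t<b$ close to $b$,

$$z(t)=\int_t^b(V-\dot x)\ge\frac12\int_t^bV\ge4K\int_t^b\frac{|\dot P|}{P^2}\ge4K\zeta(t),$$

contrary to Lemma 5. Left endpoints are treated in the same way. These endpoints are dense in $Z$, and singular sets are closed, so the singular set of $x$ contains $Z$.

This applies to every solution, since $\min J\le K-1$. It also shows that every admissible Lipschitz arc has cost at least $K\ge\min J+1$.

On a compact subinterval of $G$, the derivative $L_x$ is bounded. There we may apply Theorem 1.2 with a constant in place of $\omega$ and with $\theta=\Theta-\Theta(0)$, a pair for which $\mathcal I=\infty$. It shows that every solution is Lipschitz on that subinterval. Its singular set is therefore exactly $Z$.

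Finally, suppose that a solution $x$ is an extremal. If $\lambda_0=0$, the maximum condition forces $p=0$, which is excluded. If $\lambda_0=1$, it gives

$$\Theta(\dot x)\le L(t,x,\dot x)\le L(t,x,0)+p\dot x\le\Theta(0)+\|p\|_\infty|\dot x|\quad\text{a.e.}$$

Then $\dot x$ is bounded, a contradiction. ∎

**Proof of Theorem 1.3.**

Let $\Theta$ be $\sqrt{1+v^2}$ plus the mollification of $\theta(|v|)$ by an even probability density supported in $[-1,1]$. By convexity,

$$\theta(|v|)\le\Theta(v)\le1+|v|+\theta(|v|+1).$$

The function $\Theta$ has the properties listed in Proposition 3.1. By doubling, $\Theta(2s)\le C\theta(s)$ for $s\ge1$.

Since $\int^\infty d\psi/\sqrt\psi=\infty$, the assumption $\mathcal I(\theta,\omega)<\infty$ forces $\gamma\to\infty$. The function $R=\sqrt{\psi\gamma}$ is continuous, nondecreasing and unbounded. For large $j$, choose $r_j$ with $R(r_j)=j$, and then $s_j\in[1,r_j]$ with $\omega(s_j)/\theta(s_j)=\gamma(r_j)$. As $\gamma(r_j)\to\infty$, we have $s_j\to\infty$. Moreover,

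$$\frac{\theta(s_j)}{\omega(s_j)}=\frac{\psi(r_j)}{j^2},\qquad\frac{\theta(s_j)}{j^2s_j}\le\frac{\psi(r_j)}{j^2}.$$

Now $r_j\ge s$ implies $j\ge R(s)$. Hence

$$\sum_j\frac{\psi(r_j)}{j^2}\le2\psi(1)+\int_1^\infty\sum_{j\ge R(s)}\frac1{j^2}\,d\psi(s)\le2\psi(1)+2\,\mathcal I(\theta,\omega)<\infty.$$

Thus (3.1) holds, and Proposition 3.1 applies. ∎

**Proof of Theorem 1.1.**

Choose $s_j\ge j$ with $\omega(s_j)\ge j^2s_j$. Put $R_k=2\max_{j\le k^2}s_j$ and

$$\Theta(v)=\sqrt{1+v^2}+\sum_{k\ge1}\big(\Psi(v-R_k-2)+\Psi(-v-R_k-2)\big).$$

The sum is locally finite, and $\Theta$ has the properties listed in Proposition 3.1. On $[0,R_k]$ we have $\Theta'\le k$. Taking $k=\lceil\sqrt j\,\rceil$ gives $\Theta(2s_j)\le5\sqrt j\,s_j$. The terms of (3.1) are then at most $10j^{-3/2}$, and Proposition 3.1 supplies the singular example.

To place it in the setting of [5], add a state $y$ with $y(0)=0$, and minimize $y(T)$. The control system $(\dot x,\dot y)=f:=(u,L(t,x,u))$ satisfies

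$$\|D_{(x,y)}f\|=|L_x|\le\omega(|f|).$$

For the differential inclusion, take $F(t,x,y)=\{(v,r):r\ge L(t,x,v)\}$. The proximal normals to its graph have the form $\alpha=\mu(L_x,0)$, $\beta=\mu(L_v,-1)$ with $\mu\ge0$. Thus $|\alpha|\le\omega(|(v,r)|)\,|\beta|$.

In both formulations, the adjoint and transversality conditions force the multiplier of $y$ to be the constant $-\lambda_0$. The maximum condition, or the Weierstrass condition of infinite radius, then becomes the condition ruled out at the end of the proof of Proposition 3.1. ∎

### Remarks

**The role of minimality.** The classical route to regularity is to show that solutions of the Euler equation with finite cost cannot blow up (see [9]). That route cannot reach the threshold found here.

Take $\theta(s)=s^2$ and $\omega(s)=(1+s)^3\log^a(e+s)$ with $1<a\le2$. The solution of $2\dot V=\omega(V/2)$, $V(0)=1$, blows up at a finite time $T$, and $\int_0^TV^2\,dt<\infty$ because $a>1$. Put $\bar x(t)=\int_0^tV$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. For $0<\delta<1/\|\kappa''\|_\infty$, define

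$$L=v^2+\delta\,\kappa(v/V)\left(1+\sin\frac{2\dot V\,(x-\bar x)}\delta\right)\quad(t<T),\qquad L=v^2\quad(t=T).$$

This is a Tonelli Lagrangian with $L\ge v^2$ and $|L_x|\le\omega(|v|)$. Along $\bar x$ we have $L_v=2V$ and $L_x=2\dot V$. So $\bar x$ satisfies the Euler equation on $[0,T)$, has finite cost, and has unbounded derivative. By Theorem 1.2, no such arc is a local solution.

**Scope.** Theorem 1.2 does not require $\theta$ to be doubling. The converse uses doubling to compare the costs at speeds $V$ and $V/2$, and we do not claim that the integral test is necessary for faster coercivity, such as exponential growth. Also, hypothesis (3) does not involve $L_v$. The generalized Tonelli–Morrey condition therefore still covers individual Lagrangians that Theorem 1.2 does not.

## References

[1] G. Alberti and F. Serra Cassano. Non-occurrence of gap for one-dimensional autonomous functionals. In *Calculus of Variations, Homogenization and Continuum Mechanics*, World Scientific, 1994, 1–17.

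[2] J. M. Ball and V. J. Mizel. One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation. *Arch. Rational Mech. Anal.* 90 (1985), 325–388.

[3] P. Bettiol and C. Mariconda. Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem. arXiv:2201.06158.

[4] F. Clarke. *Necessary Conditions in Dynamic Optimization.* Mem. Amer. Math. Soc. 173 (2005), no. 816.

[5] F. Clarke. The maximum principle in optimal control, then and now. *Control Cybernet.* 34 (2005), 709–722. Theorem numbers refer to the version of October 22, 2004.

[6] F. H. Clarke and R. B. Vinter. On the conditions under which the Euler equation or the maximum principle hold. *Appl. Math. Optim.* 12 (1984), 73–79.

[7] M. Csörnyei, B. Kirchheim, T. C. O'Neil, D. Preiss and S. Winter. Universal singular sets in the calculus of variations. *Arch. Rational Mech. Anal.* 190 (2008), 371–424.

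[8] A. M. Davie. Singular minimisers in the calculus of variations in one dimension. *Arch. Rational Mech. Anal.* 101 (1988), 161–177.

[9] F. H. Clarke and R. B. Vinter. Regularity properties of solutions to the basic problem in the calculus of variations. *Trans. Amer. Math. Soc.* 289 (1985), 73–98.

[10] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47 (1974), 324–353.

[11] R. Gratwick. Singular sets and the Lavrentiev phenomenon. arXiv:1503.06694.

[12] M. Motta, F. Rampazzo and R. Vinter. Normality and gap phenomena in optimal unbounded control. arXiv:1805.03407.

[13] A. V. Sarychev and D. F. M. Torres. Lipschitzian regularity of minimizers for optimal control problems with control-affine dynamics. *Appl. Math. Optim.* 41 (2000), 237–254.

[14] D. F. M. Torres. Lipschitzian regularity of the minimizing trajectories for nonlinear optimal control problems. arXiv:math/0212103.

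[15] R. Vinter. *Optimal Control.* Birkhäuser, Boston, 2000.
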